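# The price of memory: multi-step methods for sweeps of three or more proximal maps

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-step method applies an approximate proximal step to a fixed linear combination of earlier iterates. We determine how its best rate depends on its memory when the step is a composition of $N\ge3$ proximal maps with contraction factor $1/(1+\epsilon)$. With the last $\tau$ iterates, the optimal worst-case rate is $1-\Theta(\min\{\epsilon\tau^{2/N},\epsilon^{N/(N+2)}\})$. With $\tau$ stored vectors and any fixed linear update, the order $\epsilon^{N/(N+2)}$ is reached if and only if $\tau\ge\pi^{-2}\ell\log\ell-O(\ell)$, where $\ell=\frac N{N+2}\log\frac1\epsilon$. For $N=2$, two vectors suffice. Our methods are explicit and converge globally on nonlinear, nonsmooth problems. The matching impossibility results hold already for cyclic projections onto planes in $\mathbb R^6$.

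## 1 Introduction

Let $f_1,\dots,f_N$ be proper closed convex functions on a real Hilbert space $H$. Our subject is the fixed-point problem

$$x^*=\mathcal F(x^*),\qquad \mathcal F=\mathrm{prox}_{f_N}\circ\cdots\circ\mathrm{prox}_{f_1}.\tag{1}$$

We call $\mathcal F$ a *sweep*. It is the splitting approximation of one proximal step on $f_1+\dots+f_N$. Huang and Sun [1] speed up an approximate proximal step by feeding it a fixed combination of the last $\tau$ iterates. After reindexing, their scheme is

$$\tilde x_k=\sum_{n=1}^{\tau}\xi_n x_{k-n},\qquad x_k=\mathcal F(\tilde x_k).\tag{2}$$

They take the weights from backward differentiation formulas (BDF) and ask whether a larger $\tau$ always helps. Their convex test cases, proximal gradient and alternating projections, are sweeps with $N=2$. For such sweeps, a window of length two turns the rate $1/(1+\epsilon)$ into $1-c\sqrt\epsilon$, and longer windows can only change $c$.

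We ask what memory is worth once there is a third operator. First, what is the best rate of (2) for a given $\tau$? Second, if the method may keep running averages in place of raw iterates, how many vectors must it store to be optimal?

For $N\ge3$, no bounded amount of memory is enough. A window of length $\tau$ gives a speed-up of order $\tau^{2/N}$ until it saturates. Running averages are exponentially more efficient, and the number needed for the optimal order is asymptotic to

$$\frac{N}{\pi^2(N+2)}\,\log\frac1\epsilon\,\log\log\frac1\epsilon .$$

### 1.1 Related Work

**Accelerated proximal and projection methods.** Square-root acceleration of the proximal point and proximal gradient methods is classical [3]. Tuned and Chebyshev versions of alternating projections appear in [2, 4, 5]. For three or more sets, the limit cycles of cyclic projections have no variational characterization [6], so the usual arguments based on an objective function are unavailable. For general contractions, the worst-case linear rate of the plain iteration cannot be improved [7]. Extrapolation for several affine subspaces is studied in [8, 9].

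**Products of projections.** The numerical range of such a product lies in a Stolz domain [10], and the union of these ranges is identified in [11]. The circulant configurations in our Lemma 3 come from work on Bargmann invariants; see [12] and its references.

**Memory and frequency-domain design.** Stationary multi-step methods for linear systems have long been designed by approximating conformal maps [13, 14]. Lessard and Seiler [15] bound the rates achievable with any finite memory in smooth minimization. The closest precedent for our constructions is Yarotsky's corner gradient descent [16], which accelerates stochastic quadratic minimization using contours with a corner and their rational approximations.

We also borrow Zames–Falb multipliers with exponential weights [17, 18], Oustaloup's pole–zero ladder [19], Bode's gain–phase formula [20], and the logarithmic integral from Newman's work on approximating $|x|$ [21]. The versions we need are proved below. We know of no earlier matching bounds on memory for (1), even for subspaces.

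### 1.2 Contributions

- We give a kernel condition that guarantees global accelerated convergence on every contractive sweep (Theorem 1).
- We find the optimal rate of (2) for all $\tau$ and $\epsilon$, with the gap to $1$ determined up to a factor depending only on $N$ (Theorem 2).
- We find the storage threshold for stationary methods, including its leading constant (Theorem 3 and Corollary 1).
- We show that adaptive weights and unlimited memory cannot improve the order reached at this threshold (Proposition 1).

## 2 Preliminary

Throughout, $N\ge2$, $0<\epsilon<1$, and

$$\phi=\frac\pi N,\qquad \beta=\frac2N,\qquad \ell=\frac{\log(1/\epsilon)}{1+\beta},\qquad\text{so that}\quad e^{-\ell}=\epsilon^{N/(N+2)}.$$

### 2.1 Conditions on the sweep

**Definition 1.** The class $\mathcal S_N(\epsilon)$ consists of the sweeps (1), on any real Hilbert space, that have a fixed point $x^*$ with

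$$(1+\epsilon)\|\mathcal F(x)-x^*\|\le\|x-x^*\|\quad\text{for all }x.$$

**Example: Incremental proximal steps.** If $f_i$ is $\mu_i$-strongly convex with $\mu_i\ge0$, then any positive $\epsilon\le\sum_i\mu_i$ is allowed.

**Example: Gradient steps.** A gradient step of size at most $1/L$ on a convex $L$-smooth function is the nonexpansive gradient of a convex function, hence a proximal map. Proximal gradient steps and epochs of incremental gradient descent are therefore sweeps.

**Example: Cyclic projections.** Projecting in turn onto $N$ affine subspaces of $\mathbb R^d$ that meet in one point gives a sweep in $\mathcal S_N(\epsilon)$ for some $\epsilon>0$.

### 2.2 Stationary methods

**Definition 2.** A *stationary method with $\tau$ vectors* has a state $Z_k\in H^\tau$ and iterates

$$\tilde x_k=CZ_k,\qquad x_k=\mathcal F(\tilde x_k),\qquad Z_{k+1}=AZ_k+Bx_k\qquad(k\ge0).$$

Here $A,B,C$ are real matrices of sizes $\tau\times\tau$, $\tau\times1$ and $1\times\tau$, which may depend on $N$ and $\epsilon$. The *rate* of the method is the supremum of $\limsup_k\|x_k-x^*\|^{1/k}$ over all $\mathcal F\in\mathcal S_N(\epsilon)$ and all $Z_0$. Its *gap* is one minus its rate.

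Let $G_N(\epsilon,\tau)$ be the supremum of the gap over these methods. Let $W_N(\epsilon,\tau)\le G_N(\epsilon,\tau)$ be the supremum over the window methods (2). The plain iteration has gap at least $\epsilon/2$.

The *symbol* of a method is

$$\xi(\zeta)=\zeta C(I-\zeta A)^{-1}B=\sum_{n\ge1}\xi_n\zeta^n .$$

It is a real rational function with $\xi(0)=0$. Its degree, meaning the larger of the degrees of its numerator and denominator, is at most $\tau$. Window methods have polynomial symbols.

Every such function is a symbol. Write it in lowest terms as $\sum_{n=1}^\tau b_n\zeta^n/(1-\sum_{n=1}^\tau a_n\zeta^n)$, store the last $\tau$ terms of $z_k=x_k+\sum_n a_nz_{k-n}$, and set $\tilde x_k=\sum_n b_nz_{k-n}$. Our constructions use this realization. In it, the nonzero eigenvalues of $A$ are the reciprocals of the poles of $\xi$.

### 2.3 Admissible kernels

Define

$$\Gamma=\Big\{m\in\mathbb C:\ 2\,\mathrm{Re}\Big(m\sum_{i<j}\bar g_ig_j\Big)\le\Big|\sum_i g_i\Big|^2\ \text{ for all } g\in\mathbb C^N\Big\}.$$

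This set is closed, convex and invariant under conjugation.

**Definition 3.** A *kernel* is a series $M(\zeta)=1-\sum_{n\ge1}p_n\zeta^n$ with $p_n\ge0$ and $\sum_n p_n\le1$. It is *admissible* if $M(\zeta)\in\Gamma$ whenever $|\zeta|<1$.

**Lemma 1.** Let $w$ be a kernel with $|\arg w|\le\phi$ on the open unit disc. Then

$$M_w=\frac{Nw}{1+(N-1)w}$$

is an admissible kernel, and $M_w\le Nw$ on $[0,1]$.

*Proof.* With $S=1-w$ we have $1-M_w=S/(N-(N-1)S)$, so $M_w$ is a kernel. The bound on $[0,1]$ follows from $w\ge0$.

By closedness and symmetry of $\Gamma$, it remains to show that $m=Nw/(1+(N-1)w)\in\Gamma$ for each number $w$ with $0<\arg w<\phi$. Write $m=\varrho e^{\mathrm i\theta}$. Since $1/m=\frac{N-1}N+\frac1{Nw}$, we have $0<\theta<\phi$ and $\mathrm{Im}(e^{\mathrm i\phi}/m)>\frac{N-1}N\sin\phi$. That is,

$$\varrho<\frac{N\sin(\phi-\theta)}{(N-1)\sin\phi}.\tag{3}$$

The identity $\sin n\theta=2^{n-1}\prod_{j=0}^{n-1}\sin(\theta+j\pi/n)$ gives

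$$\frac{\sin N\theta}{\sin((N-1)\theta)\,\sin(\phi-\theta)}=2\prod_{j=1}^{N-2}\frac{\sin(\theta+j\pi/N)}{\sin(\theta+j\pi/(N-1))}.$$

Each factor increases on $(0,\phi)$, because $\cot$ decreases on $(0,\pi)$. The left side is therefore at least its limit $N/((N-1)\sin\phi)$ at $\theta=0$. By (3), $\varrho<\sin N\theta/\sin((N-1)\theta)$.

The ratio $\sin n\theta/\sin((n-1)\theta)=\cos\theta+\sin\theta\cot((n-1)\theta)$ decreases in $n$ for $2\le n\le N$. Hence $\sin n\theta>\varrho\sin((n-1)\theta)$ for $1\le n\le N$.

Membership $m\in\Gamma$ means that the Hermitian matrix with unit diagonal and all entries above the diagonal equal to $1-m$ is positive semidefinite. Its leading principal minors are

$$\frac{\mathrm{Im}\big((1-\bar m)m^n\big)}{\mathrm{Im}\,m}=\varrho^{n-1}\,\frac{\sin n\theta-\varrho\sin((n-1)\theta)}{\sin\theta}>0.\qquad\square$$

## 3 Accelerated methods

Take a rational admissible kernel $M=1-\sum_n p_n\zeta^n$ and a number $0<\delta\le\frac12$. Put

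$$\sigma=1-\delta,\qquad b=M(\sigma)\in(0,1],\qquad \hat M(\zeta)=b+(1-b)M(\sigma\zeta),\qquad a=\hat M(1)=b(2-b).$$

Our method has the symbol defined by

$$1-\xi(\zeta)=(1-\sigma\zeta)\hat M(\zeta)-\delta a\zeta.\tag{4}$$

Up to initialization, it reads

$$\tilde x_k=m_k+\sigma(x_{k-1}-m_{k-1})+\delta a\,x_{k-1},\qquad m_k=(1-b)\sum_{n\ge1}p_n\sigma^nx_{k-n}.$$

We have $\xi(0)=0$ and $\xi(1)=1$. The method needs at most $1+\deg M$ vectors, and it is a window method when $M$ is a polynomial.

**Theorem 1.** If $\delta M(1-\delta)\le\epsilon/8$, then method (4) has gap at least $\delta/2$.

*Proof.* See Appendix A.1. $\square$

A good kernel is thus admissible, of low degree, and small near $\zeta=1$. We use three choices.

**Classical momentum.** For $N=2$, $\Gamma$ is the disc $|1-m|\le1$, so $M=1-\zeta$ is admissible. Taking $\delta=\sqrt{\epsilon/8}$ recovers square-root acceleration with $\tau=2$.

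**Tapered window.** Take $w=(1-\zeta)^\beta$, write $M_w=1-\sum_n p_n\zeta^n$, and form the Fejér mean

$$M^{\rm win}(\zeta)=1-\sum_{n=1}^{\tau-1}\Big(1-\frac n\tau\Big)p_n\zeta^n .$$

**Ladder of running averages.** Take an integer $n\ge1$ and a spacing $h>0$ with $q:=e^{-\pi^2/h}<\frac14$. Set $\gamma=\beta(1-4q)$ and

$$V(u)=\prod_{j=0}^{n-1}\frac{u+e^{-(j+\gamma)h}}{u+e^{-jh}},\qquad w(\zeta)=\frac{V(1-\zeta)}{V(1)},\qquad M^{\rm lad}=M_w .$$

This function has degree at most $n$.

**Lemma 2.** Both $M^{\rm win}$ and $M^{\rm lad}$ are admissible kernels, and

$$M^{\rm win}(1-\delta)\le2N\tau^{-\beta}+N\delta^\beta,\qquad M^{\rm lad}(1-e^{-nh})\le Ne^{2-\gamma nh}.$$

*Proof.* See Appendix A.2. $\square$

## 4 Analysis of memory

From now on $N\ge3$.

### 4.1 Subspace Analysis

Let $\Pi$ be the convex hull of the $N$th roots of unity, and let

$$\mathcal K=\Big\{\frac1{(1+\epsilon)^2(1+c)}:\ c=0\ \text{ or }\ |\arg c|\le\frac\pi2-\phi\Big\}.$$

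**Lemma 3.** For each $z\in\Pi$ there are a unit vector $x^*\in\mathbb C^3\cong\mathbb R^6$ and $N$ affine real planes through it whose cyclic projection is $\mathcal F(x)=x^*+T(x-x^*)$, where $T$ is complex linear, $Tx^*=z^Nx^*$ and $\|T\|=|z|^{N-1}$.

Every $\lambda\in\mathcal K$ equals $z^N$ for some $z\in\Pi$, and the corresponding sweep belongs to $\mathcal S_N(\epsilon)$.

*Proof.* Triangulate $\Pi$ by diagonals and write $z=\sum_l c_le^{2\pi\mathrm il/N}$ in barycentric coordinates. At most three of the $c_l$ are nonzero. The unit vectors $v_j=(\sqrt{c_l}\,e^{-2\pi\mathrm ijl/N})_l$ satisfy $v_N=v_0$ and $v_j^*v_{j-1}=z$. Take $x^*=v_0$ and the planes $x^*+\mathbb Cv_j$ for $1\le j\le N$. Then $T=z^{N-1}v_0v_1^*$, which proves the first claim.

Let $\lambda=\varrho e^{\mathrm i\theta}\in\mathcal K$. By symmetry we may assume $0\le\theta<\pi/2-\phi$. The number $1/\lambda-1$ lies in the sector $|\arg|\le\pi/2-\phi$, which gives $\varrho\le\cos(\phi+\theta)/\cos\phi$. Concavity of $\log\cos$ gives

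$$\cos(\phi+\theta)\cos^N(\phi-\theta/N)\le\cos^{N+1}\phi .$$

So $z=\varrho^{1/N}e^{\mathrm i\theta/N}$ satisfies $|z|\cos(\phi-\arg z)\le\cos\phi$ and $0\le\arg z\le2\phi$. This places $z$ in $\Pi$. Finally, $\|T\|\le|\lambda|^{1/2}\le1/(1+\epsilon)$. $\square$

Run a stationary method on one of these instances from $Z_0=0$, and write $\lambda=z^N$. All iterates lie in $\mathbb Cx^*$. From $x_k-x^*=\lambda(\tilde x_k-x^*)$ and $\tilde x_k=\sum_{n=1}^k\xi_nx_{k-n}$ we get

$$\sum_{k\ge0}(x_k-x^*)\zeta^k=\frac{\lambda(\xi(\zeta)-1)}{(1-\zeta)(1-\lambda\xi(\zeta))}\,x^*.\tag{5}$$

**Remark 1.** The BDF weights do not carry over to longer sweeps. The midpoint of an edge of $\Pi$ gives $\lambda=-\cos^N\phi$. If $\lambda\xi(-1)>1$ for a window method, then (5) has a pole in $(-1,0)$ and the iterates are unbounded. For BDF2, BDF3 and BDF4, $-\xi(-1)$ equals $5/3$, $29/11$ and $103/25$. These methods therefore diverge on suitable systems of ten, six and four planes, respectively.

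**Lemma 4.** Suppose a method with symbol $\xi$ has rate at most $\rho\in(0,1)$. Put

$$E(s)=1-\frac1{(1+\epsilon)^2}\,\xi\Big(\frac{1-s}{\rho(1+s)}\Big),\qquad s_\rho=\frac{1-\rho}{1+\rho}.$$

On $\mathrm{Re}\,s>0$, the function $E$ has no zeros or poles and satisfies $|\arg E|<\pi/2+\phi$. Moreover, $E(1)=1$ and $0<E(s_\rho)\le2\epsilon$.

*Proof.* For every $\lambda\in\mathcal K$, the function (5) is analytic in $|\zeta|<1/\rho$. This forces $\xi(1)=1$, and it forces $\xi\ne1/\lambda$ on that disc. Near a pole, $\xi$ would take all sufficiently large values, including some $1/\lambda$. So $\xi$ has no pole in the disc.

The condition $\xi\ne(1+\epsilon)^2(1+c)$ says that $E\ne-c$. This excludes zeros and gives the bound on the argument. Finally, $\xi(0)=0$ gives $E(1)=1$, and $E(s_\rho)=1-(1+\epsilon)^{-2}\le2\epsilon$. $\square$

The fastest decay toward $s=0$ that this sector permits is $s^{1+\beta}$. For $N=2$ that function is rational. For $N\ge3$ it has a branch point, which a method with finite memory can only approximate.

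### 4.2 Optimal Rates for General Sweeps

The first result concerns scheme (2).

**Theorem 2.** For all $N\ge3$, $0<\epsilon<1$ and $\tau\ge1$,

$$\frac1{48N}\ \le\ \frac{W_N(\epsilon,\tau)}{\min\{\epsilon\tau^{2/N},\ \epsilon^{N/(N+2)}\}}\ \le\ 80 .$$

*Proof.* See Appendices A.3 and A.4. $\square$

For three operators, for example, the best gap is of order $\epsilon\tau^{2/3}$ until the window reaches length $\epsilon^{-3/5}$. General stationary methods need far less storage.

**Theorem 3.** Let $N\ge3$, $0<\epsilon<1$ and $\tau\ge1$, and put $D(\tau)=\frac\ell Ne^{-\pi^2\tau/\ell}$.

- For every $\tau$,
$$\frac{e^{-8D(\tau-1)}}{120N}\ \le\ \frac{G_N(\epsilon,\tau)}{\epsilon^{N/(N+2)}}\ \le\ 4e^{-D(\tau)/3}.\tag{6}$$
- For $\tau\le1+\ell/5$,
$$\frac{e^{4(\tau-1)/N}}{120N}\ \le\ \frac{G_N(\epsilon,\tau)}{\epsilon}\ \le\ 4e^{\pi\tau\tan(\pi/N)}.\tag{7}$$
The upper bound in (7) holds for every $\tau$.

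*Proof.* See Appendices A.3 and A.5. $\square$

By (7), a fixed number of vectors gives only a bounded speed-up as $\epsilon\to0$. By (6), the optimal order sets in at a sharp threshold.

**Corollary 1.** Fix $N\ge3$ and let $\epsilon\to0$ with $\tau=\tau(\epsilon)$. Then $G_N(\epsilon,\tau)=\Theta(\epsilon^{N/(N+2)})$ if and only if

$$\tau\ \ge\ \frac{\ell\log\ell}{\pi^2}-O(\ell).$$

*Proof.* We have $0\le D(\tau-1)-D(\tau)\le\pi^2/N$. By (6), the optimal order is attained exactly when $D(\tau)=O(1)$, which is the stated condition. $\square$

This order remains optimal when the weights are chosen adaptively from the entire history, as in Anderson acceleration.

**Proposition 1.** There is a cyclic projection $\mathcal F\in\mathcal S_N(\epsilon)$ onto closed affine subspaces of a Hilbert space, with $\|x^*\|=1$, for which the following holds. If $\tilde x_0=0$, $\tilde x_k\in\mathrm{span}\{x_0,\dots,x_{k-1}\}$ and $x_k=\mathcal F(\tilde x_k)$, then

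$$\|x_k-x^*\|\ge\big(1-4\epsilon^{N/(N+2)}\big)_+^{\,k+1}\quad\text{for all }k.$$

*Proof.* See Appendix A.6. $\square$

## 5 Conclusion and Future Work

The value of memory in a multi-step proximal method depends on how many operators the step contains. With two, one momentum term gives the optimal order. With three or more, a window must be polynomially long in $1/\epsilon$, and a general stationary method needs $(1+o(1))\pi^{-2}\ell\log\ell$ vectors. Nonlinear convex problems have the same threshold as subspaces.

These are worst-case asymptotic rates, and the necessity of memory is proved only for constant coefficients. We do not know whether time-varying coefficients can reach the optimal order with bounded storage on nonlinear sweeps. The best constant in Theorem 2 also remains open.

## A CONVERGENCE AND OPTIMALITY PROOFS

For a power series $R$ and a sequence $(u_k)_{k\ge0}$, let $(Ru)_k$ be the coefficient of $\zeta^k$ in $R(\zeta)\sum_j u_j\zeta^j$. Terms with negative index are zero. Write $M_\sigma(\zeta)=M(\sigma\zeta)$.

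### A.1 Proof of Theorem 1

The following inequality takes the place of a decreasing objective function.

**Lemma 5.** Let $M$ be admissible, let $0<\sigma<1$, and let $\mathcal F$ be a sweep with fixed point $x^*$. For arbitrary points $\tilde x_k$, put $x_k=\mathcal F(\tilde x_k)$, $e_k=x_k-x^*$ and $r_k=\tilde x_k-x_k$. Then, for every $K\ge0$,

$$\sum_{k=0}^K\sigma^{-k}\Big(2\langle r_k,(M_\sigma e)_k\rangle+\|r_k\|^2\Big)\ge0 .$$

*Proof.* Set $y_0^*=x^*$ and $y_i^*=\mathrm{prox}_{f_i}(y_{i-1}^*)$, so that $y_N^*=x^*$. Define $y_{i,k}$ in the same way from $y_{0,k}=\tilde x_k$. Put $u_{i,k}=y_{i,k}-y_i^*$ and $g_{i,k}=u_{i-1,k}-u_{i,k}$. Then

$$\sum_{i=1}^N g_{i,k}=r_k,\qquad u_{i,k}=e_k+\sum_{j>i}g_{j,k}.\tag{8}$$

The convex function

$$\psi_i(u)=f_i(y_i^*+u)-f_i(y_i^*)-\langle y_{i-1}^*-y_i^*,u\rangle$$

is nonnegative, vanishes at $0$, and has $g_{i,k}\in\partial\psi_i(u_{i,k})$. Since $\sum_n p_n\sigma^n\le1$, the subgradient inequality and Jensen's inequality give

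$$\langle g_{i,k},(M_\sigma u_i)_k\rangle\ge\psi_i(u_{i,k})-\sum_{n=1}^kp_n\sigma^n\psi_i(u_{i,k-n}).$$

Multiply by $\sigma^{-k}$ and sum over $k\le K$. The coefficient of $\psi_i(u_{i,k})$ on the right becomes $\sigma^{-k}(1-\sum_{n\le K-k}p_n)\ge0$. Summing also over $i$ and using (8), we obtain

$$\sum_{k=0}^K\sigma^{-k}\langle r_k,(M_\sigma e)_k\rangle+\sum_{k=0}^K\sigma^{-k}\sum_{i<j}\langle g_{i,k},(M_\sigma g_j)_k\rangle\ge0.\tag{9}$$

To bound the second sum, choose an orthonormal basis of the span of the $g_{i,k}$ and treat one coordinate at a time. Let $\hat g_i(\zeta)=\sum_{k\le K}\sigma^{-k/2}g_{i,k}\zeta^k$. By Parseval's identity, the second sum is the mean over $|\zeta|=1$ of

$$\mathrm{Re}\Big(M(\sqrt\sigma\,\zeta)\sum_{i<j}\overline{\hat g_i(\zeta)}\,\hat g_j(\zeta)\Big).$$

Admissibility bounds this expression by $\frac12|\sum_i\hat g_i(\zeta)|^2$. Taking the mean and adding the coordinates bounds the second sum in (9) by $\frac12\sum_{k\le K}\sigma^{-k}\|r_k\|^2$. $\square$

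*Proof of Theorem 1.* The poles of $\xi$ have modulus at least $1/\sigma$, so $A$ has spectral radius at most $\sigma$. Since $\xi(1)=1$,

$$\tilde x_k-x^*=(\xi e)_k+d_k,\qquad d_k=CA^kZ_0-\Big(\sum_{n>k}\xi_n\Big)x^* .$$

Because $\sigma<\sqrt\sigma$, the constant $c_0=\frac2\delta\sum_k\sigma^{-k}\|d_k\|^2$ is finite.

Let $v=\hat Me$. By (4), $v_k+r_k=\sigma v_{k-1}+\delta(ae_{k-1}+d_k/\delta)$. Convexity of the squared norm gives

$$\|v_k+r_k\|^2\le\sigma\|v_{k-1}\|^2+2\delta a^2\|e_{k-1}\|^2+\frac2\delta\|d_k\|^2.\tag{10}$$

Definition 1 gives $2\langle r_k,e_k\rangle+\|r_k\|^2\ge2\epsilon\|e_k\|^2$. Sum these inequalities with weights $b\sigma^{-k}$ and add $1-b$ times the inequality of Lemma 5. With $S_K=\sum_{k\le K}\sigma^{-k}\|e_k\|^2$, the result is

$$2b\epsilon S_K\le\sum_{k=0}^K\sigma^{-k}\big(\|v_k+r_k\|^2-\|v_k\|^2\big)\le\frac{2\delta a^2}\sigma S_K+c_0,$$

where the second step uses (10) and telescopes the terms in $v$.

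Since $\sigma\ge\frac12$, $a<2b$ and $\delta b\le\epsilon/8$, we have $2\delta a^2/\sigma<16\delta b^2\le2b\epsilon$. So $S_K$ is bounded in $K$, and the rate is at most $\sqrt\sigma\le1-\delta/2$. $\square$

### A.2 Proof of Lemma 2

*The window.* The binomial series shows that $w=(1-\zeta)^\beta$ is a kernel, and $|\arg w|\le\beta\pi/2=\phi$. By Lemma 1, $M_w$ is admissible. The value $M^{\rm win}(\zeta)$ is an average of the values $M_w(e^{\mathrm it}\zeta)$ against the nonnegative Fejér kernel. It therefore lies in the convex set $\Gamma$.

We have $\sum_n p_n=1$ because $M_w(1)=0$. Also

$$1-(1-n/\tau)_+\sigma^n\le\min\{1,n/\tau\}+(1-\sigma^n)\le2(1-e^{-n/\tau})+(1-\sigma^n).$$

Summing against $p_n$ gives

$$M^{\rm win}(\sigma)\le2M_w(e^{-1/\tau})+M_w(\sigma)\le2N\tau^{-\beta}+N\delta^\beta .$$

*The ladder.* Since $0<\gamma<1$, the zeros and poles of $V$ interlace, and every residue is negative. Thus $V(u)=1-\sum_jc_j/(u+e^{-jh})$ with $c_j>0$. It follows that $1-w$ has nonnegative Taylor coefficients. As $w(0)=1$ and $w(1)>0$, the function $w$ is a kernel.

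Let $I=\bigcup_{j=0}^{n-1}[jh,(j+\gamma)h]\subset[0,nh]$. For $\mathrm{Re}\,u\ge0$,

$$\log V(u)=-\int_I\frac{dt}{1+ue^t}.\tag{11}$$

Poisson summation gives, for real $t$,

$$\sum_{j\in\mathbb Z}\frac1{2\cosh(t+jh)}=\frac\pi{2h}\sum_{m\in\mathbb Z}\frac{e^{2\pi\mathrm imt/h}}{\cosh(\pi^2m/h)}\le\frac\pi{2h}\cdot\frac{1+3q}{1-q}.$$

Hence, for $\omega>0$,

$$0\le\mathrm{Im}\log V(\mathrm i\omega)=\int_I\frac{dt}{2\cosh(t+\log\omega)}\le\frac{\pi\gamma}2\cdot\frac{1+3q}{1-q}\le\phi .$$

The last step uses $(1-4q)(1+3q)\le1-q$. By conjugate symmetry and the maximum principle for bounded harmonic functions, $|\arg V|\le\phi$ on the right half-plane. So Lemma 1 applies.

Finally, (11) gives

$$\log\frac{V(1)}{V(e^{-nh})}\ge\int_I\big(1-e^{t-nh}-e^{-t}\big)\,dt\ge\gamma nh-2 .$$

Together with $M_w\le Nw$, this proves the bound on $M^{\rm lad}$. $\square$

### A.3 Lower bounds on the gaps

*Theorem 2.* Use $M^{\rm win}$ with $\delta=\frac1{24N}\min\{\epsilon\tau^\beta,e^{-\ell}\}$. Lemma 2 gives $\delta M^{\rm win}(1-\delta)\le\epsilon/12+\epsilon/24=\epsilon/8$. The symbol (4) is a polynomial of degree at most $\tau$, and Theorem 1 gives a gap of at least $\delta/2$.

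*Theorem 3.* Let $n=\tau-1\ge1$, and suppose that $nh\le\ell$ and $q<\frac14$. Use $M^{\rm lad}$ with

$$\delta=\frac{\epsilon e^{\gamma nh}}{60N}\le\frac{e^{-\ell}}{60N}\le\min\{e^{-nh},\tfrac12\}.$$

Kernels are nonincreasing on $[0,1]$, so Lemma 2 gives $\delta M^{\rm lad}(1-\delta)\le e^2\epsilon/60<\epsilon/8$. Theorem 1 yields

$$G_N(\epsilon,\tau)\ge\frac{\epsilon e^{\gamma nh}}{120N}.$$

For (7), take $h=5$. Then $q<0.14$ and $\gamma h\ge4/N$.

For (6), take $h=\ell/n$. Then $\epsilon e^{\gamma\ell}=e^{-\ell-8D(\tau-1)}$.

It remains to treat $\tau=1$ and, in (6), the case where $h=\ell/n$ gives $q\ge\frac14$. In these cases the claimed gap is at most $\epsilon/(120N)$, which the plain iteration achieves. $\square$

### A.4 Upper bound in Theorem 2

Consider any stationary method with rate at most $\rho\in(0,1)$, and let $E$ be as in Lemma 4. The bounded harmonic function $\arg E$ is the Poisson integral of its boundary values $\vartheta(\omega)=\arg E(\mathrm i\omega)$. These are defined for all but finitely many $\omega$, are odd in $\omega$, and satisfy $|\vartheta|\le\pi/2+\phi$. The Cauchy–Riemann equations give, for $s>0$,

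$$\frac{E'(s)}{E(s)}=\frac2\pi\int_0^\infty\frac{2s\omega\,\vartheta(\omega)}{(s^2+\omega^2)^2}\,d\omega\le\frac{1+\beta}s.\tag{12}$$

Since $E(1)=1$, it follows that

$$E(s)\ge s^{1+\beta}\qquad(0<s\le1).\tag{13}$$

In particular, $1-\rho\le2s_\rho\le4e^{-\ell}$.

Now suppose that $\xi$ is a polynomial of degree at most $\tau$. Then $Q(s)=(1+s)^\tau E(s)$ is a polynomial of the form $c\prod_j(s+s_j)$ with $\mathrm{Re}\,s_j\ge0$. Put

$$\eta=\frac{1-\beta}2\ge\frac16,\qquad \bar s=\frac\eta\tau,\qquad h_j=\mathrm{Re}\,\frac{\bar s}{\bar s+s_j}\in[0,1].$$

By (12),

$$\sum_j h_j=\frac{\bar sQ'(\bar s)}{Q(\bar s)}\le\tau\bar s+1+\beta=2-\eta .$$

For $s=(1-t)\bar s$ with $0\le t<1$,

$$\frac{E(s)}{E(\bar s)}\ge\frac{Q(s)}{Q(\bar s)}=\prod_j\Big|1-\frac{t\bar s}{\bar s+s_j}\Big|\ge\prod_j(1-th_j).$$

The logarithm of the last product is concave in $(h_j)$. Its minimum over the polytope $\{0\le h_j\le1,\ \sum_j h_j\le2-\eta\}$ is therefore attained at a vertex. A vertex has at most one coordinate equal to $1$, at most one equal to $1-\eta$, and all others zero. So the product is at least $(1-t)\eta=\eta s/\bar s$.

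Combining this with (13) at $\bar s$ gives, for $0<s\le\bar s$,

$$E(s)\ge\eta\,s\,\bar s^{\,\beta}=\eta^{1+\beta}s\,\tau^{-\beta}\ge\frac{s\,\tau^{-\beta}}{20},$$

because $6^{5/3}<20$. For $\bar s\le s\le1$, the same bound follows directly from (13). Taking $s=s_\rho$ gives $1-\rho\le2s_\rho\le80\epsilon\tau^\beta$. $\square$

### A.5 Upper bounds in Theorem 3

Both bounds follow from one inequality.

**Lemma 6.** Suppose a stationary method with $\tau$ vectors has rate at most $\rho\in(0,1)$, and put $\Lambda=\log(1/s_\rho)$. Then

$$\log\frac1{2\epsilon}\le\Lambda+\frac{2\Lambda}\pi\arctan\Big(\tan\phi\,\tanh\frac{\pi^2\tau}{2\Lambda}\Big).\tag{14}$$

*Proof.* Integrating the identity in (12) from $s_\rho$ to $1$ gives

$$\log\frac1{E(s_\rho)}=\frac2\pi\int_0^\infty\vartheta\,d\nu,\qquad d\nu=\Big(\frac{\omega^2}{\omega^2+s_\rho^2}-\frac{\omega^2}{\omega^2+1}\Big)\frac{d\omega}\omega .$$

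The positive measure $\nu$ has mass $\Lambda$ and is dominated by $d\omega/\omega$. Let $t(\omega)=(\vartheta(\omega)-\pi/2)_+\in[0,\phi]$, and let $\bar t=\Lambda^{-1}\int t\,d\nu$. Since $E(s_\rho)\le2\epsilon$,

$$\log\frac1{2\epsilon}\le\Lambda+\frac{2\Lambda}\pi\,\bar t.\tag{15}$$

We bound $\bar t$ using the degree. Write $E=E_1/E_2$ with real polynomials of degree at most $\tau$. For real $\omega$, the function

$$P(\omega)=\mathrm{Im}\big(e^{-\mathrm i(\pi/2+\phi)}E_1(\mathrm i\omega)E_2(-\mathrm i\omega)\big)=|E_1(\mathrm i\omega)E_2(\mathrm i\omega)|\,\sin\Big(\vartheta(\omega)-\frac\pi2-\phi\Big)$$

is a real polynomial of degree at most $2\tau$.

If $t=0$ almost everywhere, then (15) already implies (14). Otherwise, at points with $t(\omega)>0$,

$$|P(\pm\omega)|=|E_1(\mathrm i\omega)E_2(\mathrm i\omega)|\,\sin(\phi\mp t(\omega)).$$

Because $N\ge3$, we have $0<\phi+t\le2\phi<\pi$. So $P$ is not identically zero. For almost every $\omega$ with $t(\omega)>0$ we then have

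$$\log\Big|\frac{P(-\omega)}{P(\omega)}\Big|=J(t(\omega)),\qquad J(t):=\log\frac{\sin(\phi+t)}{\sin(\phi-t)}.$$

A nonzero complex root $c$ of $P$ contributes at most $\log\frac{\omega+|c|}{|\omega-|c||}$ to the left side, and a root at zero contributes nothing. These majorants are nonnegative and satisfy

$$\int_0^\infty\log\frac{\omega+|c|}{|\omega-|c||}\,\frac{d\omega}\omega=4\sum_{j\ge0}\frac1{(2j+1)^2}=\frac{\pi^2}2 .$$

Since $J(0)=0$ and $P$ has at most $2\tau$ roots, $\int J(t(\omega))\,d\nu\le\pi^2\tau$.

On $[0,\phi)$, the derivative $J'(t)=\sin2\phi/(\sin^2\phi-\sin^2t)$ is positive and increasing. Jensen's inequality therefore gives $J(\bar t)\le\pi^2\tau/\Lambda$. As $\tanh(J(t)/2)=\tan t/\tan\phi$, we obtain

$$\tan\bar t\le\tan\phi\,\tanh\frac{\pi^2\tau}{2\Lambda}.$$

Substituting into (15) proves the lemma. $\square$

Recall that $1-\rho\le2e^{-\Lambda}$. Using $\arctan y\le y$ and $\tanh y\le y$ in (14) gives $\Lambda\ge\log\frac1{2\epsilon}-\pi\tau\tan\phi$. This proves the upper bound in (7).

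For (6), note that for $0\le y\le1$ and $N\ge3$,

$$\phi-\arctan(y\tan\phi)=\int_y^1\frac{\tan\phi\,du}{1+u^2\tan^2\phi}\ge(1-y)\sin\phi\cos\phi\ge\frac{1-y}N .$$

Also $1-\tanh(u/2)\ge e^{-u}$ for $u\ge0$. Put $g(\Lambda)=\Lambda e^{-\pi^2\tau/\Lambda}$. Then (14) implies

$$\Lambda\ge\ell-\frac{N\log2}{N+2}+\frac{2\,g(\Lambda)}{\pi(N+2)} .$$

In particular, $\Lambda\ge\ell-\log2$. Since $0\le g'\le1$ on $(0,\infty)$, it follows that $g(\Lambda)\ge g(\ell)-\log2=ND(\tau)-\log2$. Substituting this back gives

$$\Lambda\ge\ell-\log2+\frac{2N}{\pi(N+2)}D(\tau)\ge\ell-\log2+\frac{D(\tau)}3 .$$

Hence $1-\rho\le4e^{-\ell-D(\tau)/3}$, which completes the proof of Theorem 3. $\square$

### A.6 Proof of Proposition 1

We use the classical Bernstein–Walsh argument. On $\mathrm{Re}\,u\ge0$, define

$$\lambda(u)=\frac1{(1+\epsilon)^2(1-u^{1+\beta})}.$$

This function maps the imaginary axis into $\mathcal K$ and tends to zero at infinity. Its only pole is a simple one at $u=1$. It equals $1$ at the point

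$$u_1=\big(1-(1+\epsilon)^{-2}\big)^{1/(1+\beta)}\in(0,1),$$

and $u_1\le2e^{-\ell}$.

Let $\mu$ be the Poisson probability measure of $u_1$ on the imaginary axis, and regard $H=L^2(\mu;\mathbb C^N)$ as a real Hilbert space. Apply the construction of Lemma 3 in each fibre, with $\lambda=\lambda(u)$. The vectors $v_j$ depend continuously on $u$, because barycentric coordinates are continuous. This gives $N$ closed affine subspaces whose sweep lies in $\mathcal S_N(\epsilon)$ and has the unit vector $x^*=v_0(\cdot)$ as its fixed point.

Induction on $k$ shows that $x_k-x^*=-R_k(\lambda(\cdot))\,x^*$, where $R_k$ is a polynomial of degree at most $k+1$ with $R_k(1)=1$. The function

$$R_k(\lambda(u))\Big(\frac{1-u}{1+u}\Big)^{k+1}$$

is bounded and analytic on the right half-plane, and its modulus on the imaginary axis is $|R_k(\lambda(u))|$. The Poisson formula at $u_1$ and the Cauchy–Schwarz inequality give

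$$\|x_k-x^*\|=\Big(\int|R_k(\lambda)|^2\,d\mu\Big)^{1/2}\ge\Big(\frac{1-u_1}{1+u_1}\Big)^{k+1}\ge\big(1-4e^{-\ell}\big)_+^{\,k+1}.\qquad\square$$
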